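# Learning Nash Gains of Cooperative-Competitive Agents: An Exponential Barrier in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to learn the Nash gains of a linear-quadratic game among $N$ teams over $T$ stages. Receding-horizon policy gradient has been analyzed for this problem under a diagonal dominance condition, which asks a coupling ratio $\kappa$ to be small and does not involve $T$. We show that for every fixed $\kappa>0$, all algorithms need exponentially many samples in $T$. A time-invariant planar game requires $\Omega((1+N\kappa/2)^{2T}/\epsilon^2)$ samples for accuracy $\epsilon$. For $N\kappa\le1/2$ we prove corresponding upper bounds. The exponential rate is $\Theta(N\kappa)$ when the equilibrium closed loop is uniformly stable, and $N\kappa(1+O(N\kappa+N^{-2}))$ when it is nonexpansive. The complexity becomes nearly linear in $T$ once the stability margin exceeds about $N\kappa/2$. Hardness also holds on an open set of games. For four teams controlling a stable scalar plant with one unknown coefficient, knowing the gains to constant accuracy determines that coefficient to $\Omega(\kappa T)$ digits.

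## 1. Introduction

Linear-quadratic (LQ) games are a standard benchmark for multi-agent reinforcement learning. Zaman, Koppel, Laurière and Başar [1] use them to model large teams that cooperate internally and compete with one another. They split the resulting mean-field type game (MFTG) into two $N$-player LQ games, and learn each one backwards in time with Multi-player Receding-horizon Natural Policy Gradient (MRNPG). Their main theorem bounds the distance between the learned gains and the Nash gains. Two features of that theorem motivate this paper.

**The diagonal dominance condition** requires control costs to outweigh the strategic coupling at each stage. One of its stated advantages over the system noise condition of [3] is that it does not tighten as the horizon grows.

**The accumulation of errors** is handled in the proof of [1, Theorem 4.6] by solving the stage games to a tolerance that is exponentially small in $T$. With one player such a loss is avoidable, since to first order an error is simply transported by the stable closed loop. One might expect the same of weakly coupled teams. We therefore ask:

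*Does sufficiently strong diagonal dominance make the Nash gains learnable from polynomially many samples in the horizon?*

The answer is no. Our **main contributions** are the following, with $\kappa$ the dominance ratio of Definition 2.1.

- For every $N\ge2$ and $\kappa\in(0,1]$ we construct a time-invariant planar game on which every algorithm needs $\Omega((1+N\kappa/2)^{2T}/\epsilon^2)$ samples. The same game shows that receding-horizon methods need an exponentially small tolerance (Theorem 3.2).
- We show that the exponent has the right order, and that its constant is asymptotically exact for nonexpansive closed loops. This locates the stability margin at which the complexity changes from exponential to nearly linear (Theorem 3.4 and Corollary 3.5).
- We construct an open set of scalar games, of size independent of $T$, on which learning is exponentially hard on average (Theorem 4.1).

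Proofs of the main results are in the Appendix.

**Illustration.** Suppose each of two teams cares about a coordinate that only the other team can move. In equilibrium neither acts. If team 2 is expected to react slightly to its own coordinate, then team 1 gains a reason to steer that coordinate, and vice versa. With the appropriate signs, each backward step multiplies these incentives by $1+\kappa$. Every stage game remains well conditioned throughout.

**Related Work.** Receding-horizon policy gradient for a single regulator is studied in [4]. For general-sum games, guarantees are given in [1, 3], and in [5] under a contraction assumption on best responses. The recent perturbation bounds of Ren and Kamgarpour [6] also have constants that grow exponentially with the horizon. All of these are upper bounds. For a single controller there are lower bounds exponential in the state dimension [7, 8], whereas our states have dimension one or two. We know of no earlier lower bound exponential in the horizon for learning LQ Nash gains.

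The closest work treats the coupled Riccati recursion as a dynamical system. Weeren, Schumacher and Engwerda [9] analyze the scalar two-player flow. Salizzoni, Hall and Kamgarpour [10] numerically find saddles, cycles and bounded nonconvergent orbits; see also [11]. An unstable fixed point causes exponential sensitivity nearby, and this is the starting point of Section 3. What we add there is instability under arbitrarily strong dominance with a stable plant, together with its worst-case rate. Sensitivity at a saddle may affect only a thin set of games, and Section 4 removes this limitation. Chaotic equilibrium *state* trajectories are known in nonlinear economic games [12]. In our games the state is linear and stable, and the complicated dynamics are those of the gains.

We use several ideas from elsewhere: testing lower bounds [13], invariant cones [14], registers operated at small amplitude as in narrow neural networks [15], and the generation of polynomial shears from one quadratic shear as in Derksen's theorem [16].

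**Notation.** We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a tuple $Z=(Z_i)$ of matrices, $\|Z\|_F^2=\sum_i\|Z_i\|_F^2$. Positive constants $c,C$ may change from line to line and never depend on $T$ or $\epsilon$.

## 2. Setup & Equilibrium Characterization

**Linear Quadratic Games.** The state $x_t\in\mathbb R^d$ and the controls $u^i_t\in\mathbb R^{d_u}$ satisfy

$$x_{t+1}=A_tx_t+\sum_{i=1}^NB^i_tu^i_t+\omega_{t+1},$$

with independent noises $\omega_t\sim\mathcal N(0,I)$. Team $i$ minimizes

$$\mathbb E\Big[\sum_{t=0}^{T}x_t^\top Q^i_tx_t+\sum_{t=0}^{T-1}(u^i_t)^\top R^i_tu^i_t\Big],\qquad Q^i_t\succeq0,\quad R^i_t\succ0 .$$

Put $S^i_t=B^i_t(R^i_t)^{-1}(B^i_t)^\top$ and $P^i_T=Q^i_T$. Going backwards in time, define

$$\begin{aligned}
G_t&=\sum_jS^j_tP^j_{t+1},\qquad L_t=(I+G_t)^{-1}A_t,\\
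K^{i*}_t&=(R^i_t)^{-1}(B^i_t)^\top P^i_{t+1}L_t,\\
P^i_t&=Q^i_t+L_t^\top\big(P^i_{t+1}+P^i_{t+1}S^i_tP^i_{t+1}\big)L_t .
\end{aligned}\tag{1}$$

The first-order conditions of stage $t$ are $R^i_tK^i=(B^i_t)^\top P^i_{t+1}(A_t-\sum_jB^j_tK^j)$. When $I+G_t$ is invertible, (1) is their unique solution and $L_t$ is the closed-loop matrix. If this holds for every $t$, then $u^i_t=-K^{i*}_tx_t$ is the unique feedback Nash equilibrium [2, Corollary 6.1].

**Definition 2.1.** A game is *$\kappa$-dominant* if (1) is well defined and, for all $t$,

$$\max_j\|B^j_t\|^2\cdot\max_j\|P^j_{t+1}\|\le\kappa\min_j\sigma_{\min}(R^j_t).$$

We write $\rho=N\kappa$, so that $\|G_t\|\le\rho$.

This implies the diagonal dominance condition [1, Assumption 4.3] when $\kappa\le(2m(N-1))^{-1/2}$, where $m$ is the dimension parameter used there. We allow $\kappa$ to be arbitrarily small.

**Definition 2.2.** Fix $N\ge2$, $d\ge2$, $d_u\ge1$, $\kappa\in(0,1]$ and $D\ge1/\kappa$. The *stable class* $\mathcal S_T$ consists of the $\kappa$-dominant games of horizon $T$ in which $A_t$, $B^i_t$, $R^i_t$, $(R^i_t)^{-1}$, $P^i_t$ and all products $L_{s-1}\cdots L_t$ have norm at most $D$. For $\ell\in(0,1]$, the *contractive class* $\mathcal C_T(\ell)\subset\mathcal S_T$ also requires $\|L_t\|\le\ell$ for all $t$.

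**Relation to Mean-Field Type Games.** Each game above is the deviation component of the MFTG with $\bar A=\bar B=0$, $\bar Q=Q$ and $\bar R=R$, in the notation of [1]. The mean-field component then has the same gains, so our lower bounds transfer to MFTGs.

We allow general coefficient matrices. The finite-team derivation in [1] produces block-diagonal $A_t,B^i_t,R^i_t$, with $Q^i_t$ supported on block $i$, although MRNPG and its analysis do not use this pattern. If the pattern is exact and known, induction in (1) splits the game into $N$ single-agent problems, and our statistical lower bounds do not apply. The tolerance lower bound, Theorem 3.2(b), holds even within the pattern.

**Learning Model.** The learner is centralized and knows all cost matrices. It adaptively submits queries $(t,x,u)$ and receives $A_tx+\sum_iB^i_tu^i+\omega$, with fresh noise. A query is charged $1+\|x\|^2+\|u\|^2$, so that large inputs cannot remove the noise for free. The learner has *budget* $n$ if its expected total charge is at most $n$ in every game under consideration. Its output is *$\epsilon$-accurate* if

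$$\max_{i,t}\|\hat K^i_t-K^{i*}_t\|\le\epsilon,$$

which is the criterion of [1, Theorem 4.6]. Let $n(\mathcal G,\epsilon)$ be the infimum of the budgets that achieve this with probability at least $3/4$ on every game in $\mathcal G$.

An episode with $M$ agents per team and bounded second moments can be simulated at charge $O(MT)$. The model therefore covers methods based on sampled trajectories or sampled costs. It does not cover a noiseless oracle for expected costs.

For such oracles we use a deterministic notion. A *receding-horizon run with tolerance $\Delta$* chooses gains for $t=T-1,\dots,0$. Each $\hat K^i_t$ must lie within $\Delta$ of the Nash gain of the stage game whose continuation costs are those of the gains already chosen.

**Lemma 2.3.** Suppose two games differ only in the matrices $A_t$, each by at most $\Delta$ in norm. Then the two output distributions of a learner with budget $n$ are within $\Delta\sqrt n/2$ in total variation.

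*Proof.* Given the past, the two laws of the answer to $(t,x,u)$ have relative entropy at most $\Delta^2\|x\|^2/2$. By the chain rule, the transcripts have relative entropy at most $\Delta^2n/2$. Apply Pinsker's inequality. ∎

## 3. Sharp Dependence on the Horizon

Constants in this section may depend on $N,d,d_u,\kappa,D$ and $\ell$.

**The Rotation Game.** Let $O_\theta$ be the rotation of the plane through the angle $\theta$, and put $O^{(i)}=O_{(i-1)\pi/N}$. Team $i$ cares about the direction $c_i=O^{(i)}e_1$ and can push only in the perpendicular direction $b_i=O^{(i)}e_2$. The data are

$$A=\ell O_\theta,\quad B^i=b_i,\quad R^i=1/\kappa,\quad Q^i_t=(1-\ell^2)c_ic_i^\top\ \ (t<T),\quad Q^i_T=c_ic_i^\top .\tag{2}$$

Only $\theta$ is unknown. Larger $d$ and $d_u$ are obtained by adding inert coordinates. For $N=2$ and $\theta=0$, one inert control per team gives $B^1=\operatorname{diag}(0,1)$ and $B^2=\operatorname{diag}(-1,0)$, so the game has the block pattern of [1].

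**Lemma 3.1.** For every $\theta$ and $T$, the game (2) belongs to $\mathcal C_T(\ell)$. For $\theta=0$ its Nash gains vanish.

**Theorem 3.2.** Suppose that $\lambda:=\ell^2(1+\rho/2)>1$. There are $c,\epsilon_0>0$ such that the following hold for all $T\ge2$.

(a) For $0<\epsilon\le\epsilon_0$,
$$n(\mathcal C_T(\ell),\epsilon)\ge c\,\lambda^{2T}/\epsilon^2 .$$
This holds even if the learner knows that the game is one of two games of the form (2), and only has to output $K^{1*}_0$.

(b) For $0<\Delta\le c\lambda^{-T}$, the game with $\theta=0$ has a receding-horizon run with tolerance $\Delta$ for which
$$\|\hat K^1_0-K^{1*}_0\|\ge c\lambda^T\Delta .$$
The run is exact at every stage except $t=T-1$.

**Upper Bounds.** The next lemma shows that no game amplifies errors much faster than (2). Let $\mathcal D_t$ be the derivative of the map $P_{t+1}\mapsto P_t$ in (1), evaluated at the equilibrium and acting on tuples of symmetric matrices.

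**Lemma 3.3.** Let $\rho\le1/2$.

(a) On $\mathcal C_T(\ell)$ we have $\|\mathcal D_tZ\|_F\le\mu\|Z\|_F$, where
$$\mu=\ell^2\Big(1+\frac\rho2+\frac{2\rho}{N^2}+6\rho^2\Big).$$

(b) On $\mathcal S_T$ there are norms $|\cdot|_t$ such that $|\mathcal D_tZ|_t\le\mu|Z|_{t+1}$, where $\mu=1+10\rho$. These norms are equivalent to $\|\cdot\|_F$ uniformly in $t$, $T$ and the game.

**Theorem 3.4.** Let $\rho\le1/2$, and let $\mathcal G$ be either class in Lemma 3.3, with the corresponding $\mu$. Suppose that $\mu\ne1$, and put $\mu_+=\max(1,\mu)$. For $0<\epsilon\le1$,

$$n(\mathcal G,\epsilon)\le C\,T\log(2T)\,\mu_+^{2T}/\epsilon^2 .$$

Moreover, every receding-horizon run with tolerance $c\epsilon\mu_+^{-T}$ is $\epsilon$-accurate. If $\mu=1$, both statements hold with any larger number in place of $\mu$.

Theorems 3.2 and 3.4, together with $\mathcal C_T(1)\subset\mathcal S_T$, give the following.

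**Corollary 3.5.** Let $\rho\le1/2$ and $\delta=4/N^2+12\rho$, and fix a sufficiently small $\epsilon>0$. As $T\to\infty$:

1. All limit points of $T^{-1}\log n(\mathcal S_T,\epsilon)$ lie in $[\rho(1-\rho/4),\,20\rho]$.
2. All limit points of $T^{-1}\log n(\mathcal C_T(1),\epsilon)$ lie in $[\rho(1-\rho/4),\,\rho(1+\delta)]$.
3. The complexity $n(\mathcal C_T(\ell),\epsilon)$ is exponential in $T$ if $\ell^{-2}-1<\rho/2$. It is $O(T\log T)$ if $\ell^{-2}-1>(1+\delta)\rho/2$.

Tractability thus depends on how the total coupling $N\kappa$ compares with the stability margin $\ell^{-2}-1$.

## 4. Hardness on an Open Set of Games

The two games behind Theorem 3.2 are exponentially close to a special one, so one might hope that a small random perturbation makes learning easy. The next theorem rules this out. It concerns four teams and the scalar plant

$$x_{t+1}=ax_t+u^1_t+u^2_t+u^3_t+u^4_t+\omega_{t+1},\tag{3}$$

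in which only the constant $a$ is unknown.

**Theorem 4.1.** There is an absolute constant $c_*>0$ with the following property. For every $\kappa\in(0,1]$ there exist $C,\epsilon_0>0$ and nondegenerate compact intervals

$$\mathcal I\subset(0,1),\qquad \mathcal Q^i_k,\ \mathcal R^i_k\subset(0,\infty),$$

with $\mathcal Q^i_k$ and $\mathcal R^i_k$ eventually periodic in $k$, for which the following holds. Take any $T$ and any weights $Q^i_t\in\mathcal Q^i_{T-t}$ and $R^i_t\in\mathcal R^i_{T-t}$. Put $\Delta_T=Ce^{-c_*\kappa T}$.

(a) For every $a\in\mathcal I$, the game (3) is $\kappa$-dominant, with $0<L_t<a$ and $P^i_t\le C$.

(b) If $a,a'\in\mathcal I$ and $|a-a'|\ge\Delta_T$, then
$$\max_{i,t}|K^{i*}_t(a)-K^{i*}_t(a')|>2\epsilon_0 .$$

(c) Let $a$ be uniformly distributed on any subinterval of $\mathcal I$ of length at least $20\Delta_T$. A learner with budget at most $(400\Delta_T)^{-2}$ is $\epsilon_0$-accurate with probability at most $1/10$.

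The intervals do not shrink with $T$, and the chosen weights need not be periodic. For $\kappa\le1/8$, Theorem 3.4 shows that the order $\kappa T$ of the exponent is optimal.

**Outline of the Construction.** We treat the four numbers $\log P^i_t$ as registers. Stages in which only one team acts, or only one team pays a state cost, perform simple operations on them. Appendix C composes these operations into a map that attracts to a circle and doubles the angle along it. Each such stage can be split exactly into many weak stages, which gives $\kappa$-dominance with a period of length $O(1/\kappa)$. Appendix D shows that every period then magnifies the dependence on $a$ by a constant factor.

## 5. Conclusion

Diagonal dominance controls each stage game, but it does not control how the stages compose. The exponentially small tolerance in [1] is necessary, and no other algorithm avoids the corresponding statistical cost. A polynomial guarantee needs a further assumption, such as a stability margin above about $N\kappa/2$.

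Our bounds concern the distance to the Nash gains. They do not preclude finding policies with small incentives to deviate more cheaply. The exact exponent for small $N$ remains open: for $N=2$ and small $\kappa$, the bounds in Corollary 3.5(2) differ by a factor of about two. We have not estimated $c_*$, and Theorem 4.1 uses time-varying cost weights.

# Appendix

## A. Proofs of Lemma 3.1 and Theorem 3.2 [The rotation game]

**Reduction by symmetry.** Put $\Omega=O_{\pi/2}$. Every $2\times2$ matrix $X$ is a combination of $I$, $\Omega$ and a traceless symmetric matrix. Conjugation by $O_\phi$ fixes $I$ and $\Omega$, and rotates the plane of traceless symmetric matrices through $2\phi$. Since $N\ge2$, it follows that

$$\sum_iO^{(i)}X(O^{(i)})^\top=\frac N2\big[(X_{11}+X_{22})I+(X_{21}-X_{12})\Omega\big].\tag{4}$$

Suppose that $P^i_{t+1}=O^{(i)}P(O^{(i)})^\top$ with $P=\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix}\succeq0$. Applying (4) to $\kappa e_2e_2^\top P$ gives $G_t=\frac\rho2(\gamma I+\beta\Omega)$. Hence $I+G_t$ is invertible, and

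$$L=\ell\Big[\big(1+\tfrac{\rho\gamma}2\big)I+\tfrac{\rho\beta}2\Omega\Big]^{-1}O_\theta$$

is a multiple of a rotation, with $\|L\|\le\ell/(1+\rho\gamma/2)$. In particular $L$ commutes with every $O^{(i)}$. So $P^i_t=O^{(i)}P^+(O^{(i)})^\top$, where

$$P^+=(1-\ell^2)e_1e_1^\top+L^\top(P+\kappa Pe_2e_2^\top P)L,\qquad
\|K^{i*}_t\|=\kappa\|L\|\sqrt{\beta^2+\gamma^2}.\tag{5}$$

The terminal costs have this form with $P=e_1e_1^\top$.

**Proof of Lemma 3.1.** We have $\beta^2+\gamma^2\le\gamma\operatorname{tr}P$ and $\kappa\le\rho/2$. Therefore

$$\operatorname{tr}P^+\le1-\ell^2+\ell^2\frac{1+\kappa\gamma}{(1+\rho\gamma/2)^2}\operatorname{tr}P\le1-\ell^2+\ell^2\operatorname{tr}P .$$

By induction, $\|P^i_t\|\le\operatorname{tr}P^i_t\le1$. Together with $\|L_t\|\le\ell$, this gives membership in $\mathcal C_T(\ell)$. For $\theta=0$, the matrix $e_1e_1^\top$ is a fixed point of (5), with zero gains. ∎

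**Linearization.** Put $z=(\alpha-1,\beta,\gamma)$. Up to terms of second order in $(z,\theta)$,

$$L=\ell\big[(1-\rho\gamma/2)I+(\theta-\rho\beta/2)\Omega\big].$$

The term $Pe_2e_2^\top P$ is itself of second order. Thus (5) reads

$$z^+=\Lambda z+b+O(\|z\|^2+\theta^2),\qquad
\Lambda=\begin{pmatrix}\ell^2&0&-\ell^2\rho\\0&\lambda&0\\0&0&\ell^2\end{pmatrix},\quad
b=\begin{pmatrix}0\\-\ell^2\theta\\0\end{pmatrix}.$$

Since $\ell\le1<\lambda$, we have $\|\Lambda^k\|\le C\lambda^k$.

Let $z_k$ be an orbit, and let $\|z_0\|,|\theta|\le h$. We claim that whenever $\lambda^kh$ is below a small constant,

$$\Big\|z_k-\Lambda^kz_0-\sum_{j<k}\Lambda^jb\Big\|\le C\lambda^{2k}h^2 .\tag{6}$$

The two linear terms together have norm at most $C_1\lambda^kh$, for some $C_1\ge1$. Assume inductively that $\|z_j\|\le2C_1\lambda^jh$ for $j<k$. Then the left side of (6) is at most

$$C\sum_{j<k}\lambda^{k-1-j}\lambda^{2j}h^2\le C'\lambda^{2k}h^2 .$$

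If $\lambda^kh\le C_1/C'$, this is at most $C_1\lambda^kh$, which closes the induction. Decreasing the threshold if necessary, we also have $\|L\|\ge\ell/2$ along the orbit. By (5), the gain computed from $z_k$ then has norm at least $\kappa\ell|\beta_k|/2$.

**Proof of Theorem 3.2(a).** Take $z_0=0$, $\theta>0$ and $k=T-1\ge1$. By (6),

$$|\beta_{T-1}|\ge\ell^2\lambda^{T-2}\theta-C\lambda^{2T}\theta^2 .$$

Hence $\|K^{1*}_0\|\ge c_1\lambda^T\theta$ whenever $\lambda^T\theta\le c_2$, for suitable $c_1,c_2>0$.

Put $\epsilon_0=c_1c_2/3$ and $\theta=3\epsilon/(c_1\lambda^T)$. The first gains of the games with angles $0$ and $\theta$ differ by at least $3\epsilon$, so no output is $\epsilon$-accurate for both. A learner that succeeds on each with probability $3/4$ has output distributions at total variation distance at least $1/2$. Since $\|\ell O_\theta-\ell I\|\le\theta$, Lemma 2.3 gives $n\ge\theta^{-2}$. ∎

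**Proof of Theorem 3.2(b).** Take $\theta=0$ and $\hat K^i_{T-1}=\Delta c_i^\top$. By (4), the closed loop at that stage is $\ell I-\frac{N\Delta}2\Omega$. The continuation costs have the symmetric form above, with

$$P=(1-\ell^2+\Delta^2/\kappa)e_1e_1^\top+vv^\top,\qquad v=\ell e_1+\tfrac{N\Delta}2e_2 .$$

Thus $z_0=(0,\ell N\Delta/2,0)+O(\Delta^2)$. Solve all earlier stages exactly. By (6), the gain at time $0$ is computed from

$$\beta_{T-2}=\lambda^{T-2}\ell N\Delta/2+O(\lambda^{2T}\Delta^2).$$

The true gain is zero, so the claim follows. ∎

## B. Proofs of Lemma 3.3 and Theorem 3.4 [Upper bounds]

Fix a stage and drop the time indices. Differentiate (1) in the direction $Z$, and put $X=\sum_jS_jZ_j$. The derivative of $L$ is $-(I+G)^{-1}XL$, which gives

$$(\mathcal DZ)_i=L^\top\big(Z_i-P_iY_i-Y_i^\top P_i\big)L,\qquad Y_i=\sum_{j\ne i}S_jZ_j-\Gamma_iX,\tag{7}$$

where $\Gamma_i=(G-S_iP_i)(I+G)^{-1}$. We have $\|\Gamma_i\|\le\rho/(1-\rho)\le2\rho\le1$.

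If all $S_j$ vanish, then $Y_i=0$ and only the conjugation by $L$ remains. Otherwise, multiply every $P_i$ by a common positive constant and divide every $S_j$ by it, so that $\max_j\|S_j\|=\kappa$. This leaves the linear map (7) unchanged, and dominance gives $0\preceq P_i\preceq I$.

**Proof of Lemma 3.3(a).** By Cauchy–Schwarz, any partial sum of the matrices $S_jZ_j$ has Frobenius norm at most $\kappa\sqrt N\|Z\|_F$. The terms containing $\Gamma_i$ inside the bracket in (7) therefore form a tuple of norm at most $4\rho^2\|Z\|_F$. The remaining terms are $Z-H$, where

$$H_i=\sum_{j\ne i}(P_iS_jZ_j+Z_jS_jP_i),\qquad\|H\|_F\le2\rho\|Z\|_F .$$

Put $F_i^\pm=(P_i\pm S_i/\kappa)Z_i$. Then

$$\begin{aligned}
-2\langle Z,H\rangle&=-4\sum_{i\ne j}\langle P_iZ_i,S_jZ_j\rangle
=\kappa\sum_{i\ne j}\big(\langle F_i^-,F_j^-\rangle-\langle F_i^+,F_j^+\rangle\big)\\
&\le\kappa\sum_i\big((N-1)\|F_i^-\|_F^2+\|F_i^+\|_F^2\big).
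\end{aligned}$$

The last step uses Cauchy–Schwarz and $\|\sum_iF_i^+\|_F^2\ge0$.

Both $2P_i-I$ and $2S_i/\kappa-I$ have norm at most one. The parallelogram identity therefore gives

$$\|F_i^-\|_F^2+\|F_i^+-Z_i\|_F^2\le\|Z_i\|_F^2 .$$

Write $\|F_i^+-Z_i\|_F=s\|Z_i\|_F$ with $s\in[0,1]$. The $i$th summand above is at most $\|Z_i\|_F^2$ times

$$(N-1)(1-s^2)+(1+s)^2=N+2s-(N-2)s^2\le N+4/N .$$

Indeed, $2s-(N-2)s^2$ is at most $2$ when $N=2$, and at most $1/(N-2)\le4/N$ when $N\ge3$. Consequently

$$\|Z-H\|_F^2\le\big(1+\rho+4\rho/N^2+4\rho^2\big)\|Z\|_F^2 .$$

Now use $\sqrt{1+x}\le1+x/2$, add the remainder $4\rho^2$, and multiply by $\|L\|^2\le\ell^2$. ∎

**Proof of Lemma 3.3(b).** In the original scale, let $\Psi_{s,t}=L_{s-1}\cdots L_t$, with $\Psi_{t,t}=I$, and define

$$E_t=\eta\sum_{s=t}^T(1+\rho)^{t-s}\Psi_{s,t}^\top\Psi_{s,t},\qquad V^i_t=P^i_t+E_t,\qquad\bar V_t=\frac1N\sum_iV^i_t .$$

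We have $\eta I\preceq E_t\preceq\eta D^2(1+1/\rho)I$ and $\|S^j_t\|\le D^3$. Choose $\eta=\kappa/(D^5(1+1/\rho))$, so that $\|S^j_t\|\|E_{t+1}\|\le\kappa$.

Let $|Z|_t$ be the minimum of $\|U\|_F$ over all representations

$$Z_i=(V^i_t)^{1/2}U_i\bar V_t^{1/2}+\bar V_t^{1/2}U_i^\top(V^i_t)^{1/2},\qquad i\in[N].$$

These norms are uniformly equivalent to $\|\cdot\|_F$, because the $V^i_t$ are uniformly bounded above and below. By (1) and the definition of $E_t$, we have $L_t^\top V^i_{t+1}L_t\preceq(1+\rho)V^i_t$, and the same holds for $\bar V$. It follows that

$$|(L_t^\top Z_iL_t)_i|_t\le(1+\rho)|Z|_{t+1}.\tag{8}$$

It remains to bound the bracket in (7) in the norm $|\cdot|_{t+1}$. Rescale $V_i=V^i_{t+1}$ together with $P_i$, which multiplies this norm by a constant. Then $P_i\preceq V_i\preceq2I$. Take a minimal representation $U$ of $Z$. For any set $\mathcal J\subseteq[N]$,

$$\sum_{j\in\mathcal J}S_jZ_j\bar V^{-1/2}=\sum_{j\in\mathcal J}S_jV_j^{1/2}U_j+\sum_{j\in\mathcal J}\big(S_j\bar V^{1/2}U_j^\top\big)\big(V_j^{1/2}\bar V^{-1/2}\big).$$

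Each sum on the right has Frobenius norm at most $\kappa\sqrt{2N}\|U\|_F$. For the first sum this is Cauchy–Schwarz. For the second, note that the matrix obtained by stacking the $V_j^{1/2}\bar V^{-1/2}$ has spectral norm at most $\sqrt N$.

Hence $\|Y_i\bar V^{-1/2}\|_F\le4\kappa\sqrt{2N}\|U\|_F$. The tuple $(P_iY_i+Y_i^\top P_i)_i$ is represented by the matrices $V_i^{-1/2}P_iY_i\bar V^{-1/2}$, and $\|V_i^{-1/2}P_i\|\le1$. Its norm is therefore at most $4\sqrt2\rho|Z|_{t+1}\le6\rho|Z|_{t+1}$. With (8), the total factor is at most $(1+\rho)(1+6\rho)\le1+10\rho$. ∎

**Proof of Theorem 3.4.** We treat two procedures together. One is a receding-horizon run with tolerance $\Delta$. The other computes (1) from estimates of $A_t,B^i_t$ with errors at most $\Delta$. Let $\hat P_t$ be the resulting value matrices, and let $e_k$ be the norm of $\hat P_{T-k}-P_{T-k}$, measured as in Lemma 3.3.

Because $\|G_t\|\le1/2$, the maps in (1) have uniformly bounded first and second derivatives on a neighborhood of fixed radius. While $e_k$ and $\Delta$ are below a small constant, both procedures are well defined and satisfy

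$$e_0=0,\qquad e_{k+1}\le\mu e_k+C(e_k^2+\Delta),\qquad\|\hat K^i_{T-k-1}-K^{i*}_{T-k-1}\|\le C(e_k+\Delta).$$

Put $C_1=2C/|\mu-1|$. If $e_j\le C_1\mu_+^j\Delta$ for all $j<k$, then summing geometric series gives

$$e_k\le\frac C{|\mu-1|}\big(\mu_+^k\Delta+C_1^2\mu_+^{2k}\Delta^2\big)\le C_1\mu_+^k\Delta,$$

provided that $\mu_+^T\Delta$ is below a small constant. So $\Delta=c\epsilon\mu_+^{-T}$ ensures $\epsilon$-accuracy.

To obtain the estimates, query each standard basis vector of $\mathbb R^{d+Nd_u}$ at each stage $\lceil C\Delta^{-2}\log(2T)\rceil$ times, and average the answers. By Gaussian tail bounds and a union bound, all errors are at most $\Delta$ with probability at least $3/4$. The total charge is $O(T\log(2T)/\Delta^2)$. ∎

## C. Construction for Theorem 4.1 [Angle doubling in the Riccati recursion]

For the plant (3), write $p_i=P^i_{t+1}$, $q_i=Q^i_t$ and $s_i=1/R^i_t$. The recursion becomes

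$$p_i^+=q_i+\frac{a^2p_i(1+s_ip_i)}{(1+\sum_js_jp_j)^2},\qquad L=\frac a{1+\sum_js_jp_j},\qquad K^i=s_ip_iL .\tag{9}$$

In this section we take $a=1$ and allow $q_i$ and $s_i$ to vanish. Appendix D restores $a<1$ and positive weights. We use two kinds of *elementary stage*.

- In a *charge*, only $q_j$ is nonzero. It adds $q_j$ to $p_j$.
- In a *move*, only $s_j$ is nonzero. It divides $p_j$ by $1+s_jp_j$, and divides every other $p_i$ by $(1+s_jp_j)^2$. Equivalently, it adds $s_j$ to $1/p_j$ and preserves $p_i/p_j^2$ for $i\neq j$.

**Gates.** For $\theta\in[0,1]$, let $\psi_\theta(y)=\log(1-\theta+\theta e^y)$. This function is jointly smooth in $(\theta,y)$, with $\psi_0=0$, $\psi_1(y)=y$, $\psi_\theta(0)=0$ and $\psi_\theta'(0)=\theta$. Define two maps of $\mathbb R^4$:

$$\mathsf E^j_\theta:\ y_j\mapsto\psi_\theta(y_j),\quad y_i\mapsto y_i\ \ (i\ne j);$$

$$\mathsf F^j_\theta:\ y_j\mapsto y_j-\psi_\theta(y_j),\quad y_i\mapsto y_i-2\psi_\theta(y_j)\ \ (i\ne j).$$

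A *word* is a finite composition of these maps and of translations, which we call its letters. A word is *proper* if all its parameters $\theta$ lie in $(0,1)$.

**Lemma C.1.** For each proper word $W$ there is a sequence of elementary stages that sends $(e^{y_i})_i$ to $(m_ie^{W(y)_i})_i$ for all $y$. Each multiplier $m_i$ is a product of positive factors, one for each letter and depending only on that letter. The letter $\mathsf E^j_\theta$ contributes $1/\theta$ to $m_j$ and $1$ to the other multipliers.

*Proof.* Maintain a representation $p_i=w_ie^{y_i}$, starting from $w_i=1$.

A charge with $q_j=w_j(1-\theta)/\theta$ applies $\mathsf E^j_\theta$ and divides $w_j$ by $\theta$.

A move with $s_j=\theta/((1-\theta)w_j)$ has $1+s_jp_j=e^{\psi_\theta(y_j)}/(1-\theta)$. It applies $\mathsf F^j_\theta$, multiplies $w_j$ by $1-\theta$, and multiplies the other $w_i$ by $(1-\theta)^2$.

A translation by $v$ needs no stage, and multiplies each $w_i$ by $e^{-v_i}$. ∎

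**Maps available at small amplitude.** The fourth register serves as workspace. Call a word *clean* if it maps $\mathbb R^3\times\{0\}$ into itself, and identify this subspace with $\mathbb R^3$. Let $\mathcal T$ be the set of $C^1$ maps $f:\mathbb R^3\to\mathbb R^3$ for which there are clean words $W_\eta$, $0<\eta<1$, such that

$$\eta^{-1}W_\eta(\eta z)\to f(z)\qquad(\eta\to0)$$

in $C^1$ on compact sets. The set $\mathcal T$ is closed under composition. It contains all translations, and the derivative at $0$ of every clean word that fixes $0$.

**Lemma C.2.** The set $\mathcal T$ contains every linear map with nonnegative determinant. It also contains every map that adds to one coordinate a polynomial of degree at most three in the other two.

*Proof. Linear maps.* For $j\le3$, the word $\mathsf H^j_\theta=\mathsf F^4_1\circ\mathsf E^4_\theta\circ\mathsf F^j_1$ is clean. On $\mathbb R^3$ it acts by

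$$y_j\mapsto-2\psi_\theta(-2y_j),\qquad y_i\mapsto y_i-2y_j-2\psi_\theta(-2y_j)\quad(i\ne j).\tag{10}$$

Its derivative at $0$ is $z_j\mapsto4\theta z_j$, $z_i\mapsto z_i+(4\theta-2)z_j$. For $\theta=1/2$ this doubles coordinate $j$ and fixes the others. The derivative of $\mathsf E^j_\theta$ multiplies coordinate $j$ by any $\theta\in[0,1]$. So $\mathcal T$ contains all nonnegative diagonal matrices.

Taking $\theta=1/4$ or $3/4$, and then rescaling coordinate $j$, gives the maps that subtract $z_j$ from, or add it to, both other coordinates. Conjugation by positive diagonal matrices gives $I\pm ve_j^\top$ whenever $v_j=0$ and the other entries of $v$ are positive. Products of two such maps give $I+ve_j^\top$ for every $v\perp e_j$. These shears generate $SL_3(\mathbb R)$. The singular value decomposition now yields every matrix with nonnegative determinant.

*A quadratic shear.* We have $\psi_{1/2}(2y)=y+\log\cosh y$. By (10), the word $\mathsf E^1_{1/2}\circ\mathsf H^1_{1/2}$ subtracts $2\log\cosh y_1$ from $y_2$ and $y_3$. It replaces $y_1$ by $\xi(y_1)$, where

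$$\xi(y)=y-\log\cosh y+\log\cosh(y-\log\cosh y)=y+O(y^3).$$

Let $W_\eta$ be the $\lfloor1/\eta\rfloor$-th iterate of this word. For $y=O(\eta)$ and $k\le1/\eta$, induction gives

$$\xi^k(y)=y+O(\eta^2),\qquad(\xi^k)'(y)=1+O(\eta).$$

Therefore, uniformly for bounded $z_1$,

$$\eta^{-1}\sum_{k<\lfloor1/\eta\rfloor}2\log\cosh\xi^k(\eta z_1)=z_1^2+O(\eta),$$

and the derivative of the left side in $z_1$ is $2z_1+O(\eta)$. So $\mathcal T$ contains the map $z\mapsto z-z_1^2(0,1,1)$.

Matrices of positive determinant act transitively on pairs consisting of a nonzero vector $v$ and a nonzero linear form $l$ with $l(v)=0$. By conjugation, $\mathcal T$ contains every shear $z\mapsto z+l(z)^2v$ of this kind.

*Polynomial shears.* Squares of linear forms span the quadratic forms. We can therefore add to $z_3$ any polynomial of degree at most two in $(z_1,z_2)$.

Let $l,l'$ be independent linear forms in $(z_1,z_2)$. Replace $l$ by $l\pm l'^2$ while fixing $l'$ and $z_3$, then add a multiple of $l^2$ to $z_3$, and then undo the first step. This adds any multiple of $(l\pm l'^2)^2$ to $z_3$. Taking the difference of the two signs adds any multiple of $l\,l'^2$. These products span the cubic forms. The other coordinates are treated in the same way. ∎

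**The target map.** On the plane, put $r=z_1^2+z_2^2-1$ and

$$g_1=(z_1-z_1r/2,\ z_2),\qquad g_2=(z_1,\ z_2-z_2r/2),\qquad g_3=(1-2z_2^2,\ 2z_1z_2).$$

Let $g=g_3\circ g_2\circ g_1$. The map $z\mapsto(g(z_1,z_2),0)$ belongs to $\mathcal T$, as the following steps show.

1. Erase $z_3$.
2. Add $z_1-z_1r/2$ to $z_3$, and apply the singular linear map $z\mapsto(z_3,z_2,0)$. This performs $g_1$. Perform $g_2$ in the same way.
3. Add $2z_1z_2$ to $z_3$, erase $z_1$, add $1-2z_2^2$ to $z_1$, and apply $z\mapsto(z_1,z_3,0)$. This performs $g_3$.

On the unit circle, $g_1$ and $g_2$ are the identity and $g_3$ doubles the angle. Near the circle,

$$r\circ g_1=z_2^2r+O(r^2),\qquad r\circ g_2=z_1^2r+O(r^2),\qquad r\circ g_3=4z_2^2r .$$

So the derivative of $r\circ g$ with respect to $r$ on the circle is $4z_1^2z_2^4\le16/27$.

Extend $g$ to $\mathbb R^4$ by $f(z)=(g(z_1,z_2),0,0)$. Near the circle use the coordinates $(\varphi,\nu)$, where $\varphi$ is the angle of $(z_1,z_2)$ and

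$$\nu=(br,\ z_3/2,\ z_4/2).$$

Choose the constant $b$ so large that, on the circle, the derivative of the image angle with respect to $\nu$ has norm below $0.1$. Then choose a sufficiently thin closed tube $\mathcal U=\{\|\nu\|\le\delta_0\}$. The map $f$ sends $\mathcal U$ into its interior, and its image coordinates $(\varphi^+,\nu^+)$ satisfy

$$|\partial_\varphi\varphi^+-2|<0.1,\quad\|\partial_\nu\varphi^+\|<0.2,\quad\|\partial_\varphi\nu^+\|<0.1,\quad\|\partial_\nu\nu^+\|<0.7\tag{11}$$

on $\mathcal U$. Call a $C^1$ map *expanding* if it sends $\mathcal U$ into its interior and satisfies (11). This is an open condition in $C^1(\mathcal U)$.

**Lemma C.3.** There are $\eta>0$, $m_*>1$, an expanding map $F$, and a finite sequence of elementary stages that sends $(e^{\eta z_i})_i$ to $(m_*e^{\eta F(z)_i})_i$ for all $z\in\mathcal U$.

*Proof.* The point is to make the four multipliers in Lemma C.1 equal. Let $W_\eta$ and $\Pi_\eta$ be clean words that realize, in the sense of $\mathcal T$, the maps $z\mapsto(g(z_1,z_2),0)$ and $z\mapsto(z_3,z_1,z_2)$. Consider

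$$W=\mathsf E^3_0\circ\Pi_\eta\circ\mathsf E^2_0\circ\Pi_\eta\circ\mathsf E^1_0\circ\Pi_\eta\circ W_\eta\circ\mathsf E^4_0 .$$

In the rescaled limit, the three cyclic permutations compose to the identity, and each of $\mathsf E^1_0,\mathsf E^2_0,\mathsf E^3_0$ erases a coordinate that is already zero. Hence $\eta^{-1}W(\eta\,\cdot)\to f$ in $C^1(\mathcal U)$.

Fix $\eta$ so that this rescaled map is expanding. Leave the four displayed letters $\mathsf E^j_0$ unchanged, and move all other parameters into $(0,1)$, by so little that the map remains expanding. Let $m_j$ be the product of the factors that those other letters contribute to register $j$.

Finally, replace each displayed $\mathsf E^j_0$ by $\mathsf E^j_{m_j/m_*}$. For large $m_*$, the word is proper and its rescaling $F$ is still expanding. By Lemma C.1, all four multipliers equal $m_*$. ∎

All the objects in Lemma C.3 are independent of $\kappa$ and $T$.

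## D. Proof of Theorem 4.1 [Hardness on an open set]

We describe value vectors by $z=\eta^{-1}(\log p_i)_i$. Stages are listed in the order of the recursion, that is, backwards in time.

**Dominance and stability.** Replace each stage of Lemma C.3 by $k$ copies, with its parameter divided by $k$. Charges and moves are both additive in their parameters, so the composite map is unchanged. Each coordinate varies monotonically along the copies of a stage. For initial points in $\mathcal U$, all intermediate values are therefore bounded independently of $k$. Every stage thus satisfies

$$\max_js_j\cdot\max_jp_j\le C_0/k$$

with an absolute constant $C_0$. Take $k=\lceil2C_0/\kappa\rceil$. The number of stages is then $\tau\le C_1/\kappa$, with $C_1$ absolute.

Put $a_0=m_*^{-1/(2\tau)}\in(0,1)$. In stage $l=0,\dots,\tau-1$, use the plant $a_0$ and replace $(q,s)$ by $(a_0^{2l+2}q,\ a_0^{-2l}s)$. By (9), this multiplies the values after $l$ stages by $a_0^{2l}$ and preserves all products $s_jp_i$. The resulting *period* acts on $z$ exactly as $F$, and it is $\kappa/2$-dominant.

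By compactness, there is $\zeta>0$ with the following property. Let $|a-a_0|\le\zeta$, and increase each $q_i$ and $s_i$ in the period by any amount in $[\zeta,2\zeta]$. Then $a\in(0,1)$, the period map is expanding, and all its stages are $\kappa$-dominant for initial points in $\mathcal U$. The intermediate values are bounded above and away from zero. The derivative of the period map with respect to $a$, in the coordinates $(\varphi,\nu)$, has norm at most some constant $C_2$.

These ranges of $q_i$ and of $1/s_i$ define the periodic part of the intervals $\mathcal Q^i_k$ and $\mathcal R^i_k$.

**The final stages of the game.** We next make the initial dependence on $a$ large enough that the later periods cannot cancel it. Let $z^*=(1,-1,0,0)/\sqrt2$. Start the recursion from $Q^i_T=a_0^{-2T_0}e^{\eta z_i^*}$, and apply $T_0$ stages with $q=s=0$. The result is

$$z_0(a)=z^*+\frac{2T_0}\eta\log(a/a_0)\,(1,1,1,1).$$

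At $z^*$, the vector $(1,1,1,1)$ has $\varphi$-component $\sqrt2$ and a $\nu$-component of norm $1/\sqrt2$. Let a dot denote differentiation in $a$. For a sufficiently large fixed $T_0$, we have at $a=a_0$

$$\dot\varphi_0>\max\{1,\ 10C_2,\ \|\dot\nu_0\|\}.\tag{12}$$

Now increase the terminal weights, and each $q_i$ and $s_i$ in these $T_0$ stages, by any amounts in $[\zeta',2\zeta']$. This defines the remaining intervals. Choose $\zeta'>0$ and a compact interval $\mathcal I\subset[a_0-\zeta,a_0+\zeta]$ around $a_0$ so small that, for all these weights and all $a\in\mathcal I$:

- the $T_0$ stages are $\kappa$-dominant;
- $z_0(a)\in\mathcal U$ and (12) holds;
- $\varphi_0$ varies by less than $1$ on $\mathcal I$.

The recursion continues with copies of the period, each with its own choice of weights, until time $0$. Every period maps $\mathcal U$ into itself. Together with (9), this proves (a).

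**Separation of the gains.** Put $j_T=\lfloor(T-T_0-1)/\tau\rfloor$. For $0\le j\le j_T$, let $z_j(a)$ describe the values at time $T-T_0-j\tau\ge1$. Lift its angle $\varphi_j(a)$ continuously to $\mathbb R$.

Suppose that $\|\dot\nu_j\|\le\dot\varphi_j$ and $C_2\le0.1\dot\varphi_j$. The chain rule and (11) give

$$1.6\,\dot\varphi_j\le\dot\varphi_{j+1}\le2.4\,\dot\varphi_j,\qquad\|\dot\nu_{j+1}\|\le0.9\,\dot\varphi_j .$$

By (12) and induction, these inequalities hold for every $j<j_T$.

For $a<a'$ in $\mathcal I$, put $d_j=\varphi_j(a')-\varphi_j(a)$. Integration gives

$$a'-a\le d_0<1,\qquad1.6\,d_j\le d_{j+1}\le2.4\,d_j .$$

Assume that $a'-a\ge1.6^{-j_T}$, which is possible only if $j_T\ge1$. Then there is a first $j\le j_T$ with $d_j\ge1$, and for it $1\le d_j\le2.4<\pi$. The points $z_j(a)$ and $z_j(a')$ of $\mathcal U$ thus have angular distance at least $1$. Their value vectors differ, in the maximum norm, by at least a constant $c_3>0$.

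The gains at time $t=T-T_0-j\tau-1\ge0$ determine these values, because (9) gives

$$p_i=\frac{K^i}{s_iL},\qquad L=a-\sum_lK^l .$$

The gains are bounded, and $s_i$ and $L$ are bounded away from zero, uniformly in $T$ and in the allowed weights. Hence

$$c_3\le C_3\Big(\max_i|K^{i*}_t(a)-K^{i*}_t(a')|+|a-a'|\Big).$$

Shrink $\mathcal I$ so that its length is at most $c_3/(2C_3)$, and put $\epsilon_0=c_3/(5C_3)$. Then the gains differ by more than $2\epsilon_0$. Since $\tau\le C_1/\kappa$, we have $1.6^{-j_T}\le Ce^{-c_*\kappa T}$ with $c_*=(\log1.6)/C_1$. This proves (b).

**Average-case hardness.** Partition the given subinterval into pieces with lengths in $[20\Delta_T,40\Delta_T]$. It suffices to treat one piece, say $[v,v+20w]$ with $\Delta_T\le w\le2\Delta_T$.

For $a\in[v,v+w]$, consider the twenty plants $a+jw$, $0\le j<20$. Let $\mathcal E_j$ be the event that the output is $\epsilon_0$-accurate for the plant $a+jw$. By (b), these events are disjoint. Lemma 2.3 gives

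$$\frac1{20}\sum_j\mathbb P_{a+jw}(\mathcal E_j)\le\frac1{20}\sum_j\mathbb P_a(\mathcal E_j)+20\Delta_T\sqrt n\le\frac1{20}+\frac1{20}.$$

Averaging over $a\in[v,v+w]$ proves (c). ∎
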